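# On the Aggregation and Tuning of Exponential Weights with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-design regression with Gaussian noise of known variance $\sigma^2$. We ask how well one can choose among Exponentially Weighted Aggregates (EWAs) with arbitrary log-concave priors, using the same data for fitting and for choosing. For $M$ such estimators with a common temperature $0<\tau\le\sigma^2/n$, we prove an oracle inequality with leading constant one, valid for every design. At the Bayesian temperature $\tau=\sigma^2/n$, the remainder is of order $(\sigma^2/n)\log M\,\log(e+r/\log M)$, where $r$ is the rank of the design. For $M\le 2^r$, no procedure does better in the worst case over the priors. We also analyse the minimiser of Stein's unbiased risk estimate over compact ranges of positive penalty levels and of temperatures in $(0,\sigma^2/n]$. For every finite, coercive convex penalty minimised at the origin, it mimics the best choice up to a factor $1+\varepsilon$ and an explicit remainder. At temperature zero, we exhibit such a penalty for which the same rule is inconsistent. The main tool is a dimension-free reverse Poincaré inequality for the difference of two EWAs.

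*MSC:* Primary 62J05; secondary 62C20.

*Keywords:* aggregation, exponential weights, log-concave prior, oracle inequality, unbiased risk estimation.

## 1. Introduction

We observe
$$
y=X\beta^\star+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),
$$
where $X\in\mathbb R^{n\times p}$ is deterministic and $\sigma$ is known. Estimators are assessed through the prediction loss $\ell_n(\beta,\beta^\star)=\frac1n\|X(\beta-\beta^\star)\|^2$. Given a prior $\pi_0$ and a temperature $\tau>0$, the EWA is
$$
\hat\beta=\int\beta\,\hat\pi_n(d\beta),\qquad \hat\pi_n(d\beta)\propto\exp\Big(-\frac{\|y-X\beta\|^2}{2n\tau}\Big)\pi_0(d\beta).
$$
Throughout, $\pi_0$ is a log-concave probability measure that does not depend on $y$. The main example is $\pi_0\propto\exp(-\lambda\,\mathrm{Pen}/\tau)$ with a convex penalty, such as the $\ell_1$-norm, a group norm or the nuclear norm. The choice $\tau=\sigma^2/n$ gives the posterior mean, and the limit $\tau\to0$ gives the penalised least-squares fit.

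Dalalyan, Grappin and Paris (2016), henceforth DGP, proved that the EWA with the Laplace or the nuclear-norm prior obeys the oracle inequality of the corresponding penalised estimator, up to an additional term $2p\tau$. Their bound is smallest at $\tau=0$, so they asked what a positive temperature is good for. They suggested that the answer lies in tuning. The unbiased risk estimate (SURE) of Stein (1981),
$$
\hat R=\frac1n\|y-X\hat\beta\|^2-\sigma^2+\frac{2\sigma^2}{n^2\tau}\int\|X(\beta-\hat\beta)\|^2\,\hat\pi_n(d\beta),\tag{1}
$$
is continuous when $\tau>0$, and should therefore be a more reliable guide than its zero-temperature counterpart.

The theory of unbiased risk estimation is well developed for affine estimators, which include EWAs with Gaussian priors. For selection rules, see Kneip (1994), Tibshirani and Rosset (2019) and Cauchois, Ali and Duchi (2021). For aggregation, the work of Leung and Barron (2006), Dalalyan and Salmon (2012), Dai et al. (2014) and Bellec (2018) shows that the best of $M$ non-expansive affine estimators can be matched, with leading constant one, at the optimal price $\sigma^2\log M/n$.

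Less is known for nonlinear estimators. Sample cloning (Nemirovski, 2000) applies to any candidates, but the benchmark is then computed from noisier data. Bellec and Zhang (2021) treat general Lipschitz estimators, with remainders that grow polynomially in $M$ and in a quantity that can be as large as $n$. Other results concern particular models, such as the lasso with Gaussian design (Miolane and Montanari, 2021) or shrinkage of normal means (Ghosh et al., 2025; Barnhard, 2026). We address three questions.

**Q1.** Can EWAs with arbitrary log-concave priors be aggregated with leading constant one, without splitting the sample?

**Q2.** What is the optimal price, and is it the same as for Gaussian priors?

**Q3.** Does a positive temperature provably make tuning by SURE more reliable?

Theorem 1 answers Q1 positively for candidates with a common temperature $\tau\le\sigma^2/n$. Together with Theorem 2, it settles Q2 at the Bayesian temperature. For every design of rank $r$ and $2\le M\le2^r$, the optimal price is of order
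$$
\frac{\sigma^2}{n}\,\log M\,\log\Big(e+\frac r{\log M}\Big).
$$
Theorems 3 and 4 answer Q3 in the worst case over convex penalties. SURE tuning obeys a general oracle inequality at positive temperature, whereas it can be inconsistent at temperature zero.

The difficulty is that the error of SURE depends on the Jacobian of the fit, while the oracle inequality may only involve the fit itself. For affine maps, the Frobenius norm of the Jacobian is controlled by the $L^2$-norm of the map. We show that this remains true, up to one logarithm and a temperature factor, for the difference of two EWAs. The proof runs the stochastic localisation process of Eldan (2013) for one of the two priors. It then establishes almost-monotonicity of a frequency function, in the spirit of Agmon and Nirenberg (1967) and Poon (1996).

Section 2 fixes notation. Section 3 states the aggregation results, and Section 4 presents the reverse Poincaré inequalities. Tuning by SURE, including the matrix case, is the subject of Section 5. Section 6 concludes, and Section 7 contains the remaining proofs.

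## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The contraction of a symmetric three-tensor $T$ with a vector $w$ is the matrix $T[w]$. The letters $c,C$ denote positive absolute constants, whose values may change.

Let $r=\operatorname{rank}(X)\ge1$. We identify the column space of $X$ with $\mathbb R^r$ and denote by $P$ the orthogonal projector onto it. Set
$$
z=Py/\sigma,\qquad \mu=X\beta^\star/\sigma,\qquad \zeta=z-\mu\sim\mathcal N(0,I_r),\qquad t=n\tau/\sigma^2 .
$$
Thus $t=1$ is the Bayesian temperature. The image $\pi$ of $\pi_0$ under $\beta\mapsto\theta=X\beta/\sigma$ is log-concave. Conversely, every log-concave law on $\mathbb R^r$ arises in this way. For $s>0$, define
$$
m(s,z)=\int\frac{e^{-\|z-\theta\|^2/(2s)}}{(2\pi s)^{r/2}}\,\pi(d\theta),\qquad f=z+s\nabla\log m,\qquad J=\nabla f,\qquad T=\nabla J .
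$$
Unless otherwise stated, these functions are evaluated at $s=t$. Then $f=X\hat\beta/\sigma$, and the rescaled loss and variance are
$$
L=\|f-\mu\|^2=\frac n{\sigma^2}\ell_n(\hat\beta,\beta^\star),\qquad v=\mathbb E\|f-\mathbb Ef\|^2 .
$$
For a vector field $g$, put $D(g)=\zeta^\top g(z)-\operatorname{Tr}\nabla g(z)$. Expanding the square in (1) gives
$$
\frac n{\sigma^2}\hat R=L-2D(f-\mu)+\frac{\|\xi\|^2}{\sigma^2}-n.\tag{2}
$$
The last two terms are the same for all estimators.

## 3. Risk bound for aggregated EWAs

Let $\hat\beta_1,\dots,\hat\beta_M$ be EWAs with risk estimates $\hat R_j$ and rescaled variances $v_j$. For $w$ in the probability simplex, write $\hat\beta_w=\sum_jw_j\hat\beta_j$. We use the $Q$-aggregate of Rigollet (2012), in the form that Bellec (2018) used for affine estimators:
$$
\hat\beta^{Q}=\hat\beta_{\hat w},\qquad \hat w\in\arg\min_w\ \sum_{j=1}^Mw_j\Big\{\hat R_j-\frac12\ell_n(\hat\beta_j,\hat\beta_w)\Big\}.\tag{3}
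$$
This is a convex quadratic programme in $w$.

**Theorem 1.** *Let $M\ge2$. Assume that $\hat\beta_1,\dots,\hat\beta_M$ have log-concave priors and a common temperature $\tau=t\sigma^2/n$, with $0<t\le1$. Let $\delta\in(0,1)$ and $x=\log(4M^2/\delta)$. For every $X$ and $\beta^\star$, with probability at least $1-\delta$,*
$$
\ell_n(\hat\beta^Q,\beta^\star)\le\min_{k\le M}\Big\{\ell_n(\hat\beta_k,\beta^\star)+\frac{C\sigma^2}{nt}\,x\log\Big(e+\frac{v_k}x\Big)\Big\}.\tag{4}
$$
*Moreover,*
$$
\mathbb E\,\ell_n(\hat\beta^Q,\beta^\star)\le\min_{k\le M}\mathbb E\,\ell_n(\hat\beta_k,\beta^\star)+\frac{C\sigma^2}{nt}\log M\,\log\Big(e+\frac r{\log M}\Big).\tag{5}
$$

The benchmark in (4) is the realised loss of estimators fitted on the full sample. The priors need not be smooth, symmetric or of product form. For instance, the list may contain Bayesian lassos, group lassos and nuclear-norm posterior means, each with many values of $\lambda$. The dimension does not appear in (4), and we shall see that $v_k\le\min(r,\mathbb EL_k)$.

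The second logarithm in (5) is absent for Gaussian priors. For log-concave priors, no procedure can remove it.

**Theorem 2.** *Let $X$ be any design of rank $r$, let $\tau=\sigma^2/n$ and let $2\le M\le2^r$. There are $M$ log-concave priors such that every estimator $\tilde\beta$ satisfies*
$$
\sup_{\beta^\star}\Big\{\mathbb E\,\ell_n(\tilde\beta,\beta^\star)-\min_{k\le M}\mathbb E\,\ell_n(\hat\beta_k,\beta^\star)\Big\}\ge\frac{c\,\sigma^2}n\log M\,\log\Big(e+\frac r{\log M}\Big).
$$

The priors in the proof are oscillating perturbations of a Gaussian law. Perturbations of a Gaussian prior also produce the logarithmic factors in the empirical Bayes lower bounds of Polyanskiy and Wu (2021).

## 4. Reverse Poincaré inequalities

The Gaussian Poincaré inequality gives $v\le\mathbb E\|J\|^2$. In this section we reverse it. The two preliminary lemmas are short, so we prove them here.

**Lemma 1.** *For every log-concave $\pi$, every $s>0$ and all $z,w\in\mathbb R^r$,*
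$$
0\preceq J\preceq I_r,\qquad \|T[w]\|^2\le\frac4s\|w\|^2,\qquad \|T\|^2\le\frac{12}s\|J\|^2 .
$$

*Proof.* Draw $\theta$ from the law proportional to $e^{-\|z-\theta\|^2/(2s)}\pi(d\theta)$, and let $\eta=\theta-f$ be its centred version. Differentiation gives $J=s^{-1}\mathbf E\,\eta^{\otimes2}$ and $T=s^{-2}\mathbf E\,\eta^{\otimes3}$. By the inequality of Brascamp and Lieb (1976), applied on the affine hull of the support,
$$
\operatorname{Var}\varphi(\theta)\le s\,\mathbf E\|\nabla\varphi(\theta)\|^2.\tag{6}
$$
Linear functions $\varphi$ give the first claim.

Choose a basis in which $J$ is diagonal, with entries $\gamma_1\ge\dots\ge\gamma_r$. Let $B$ be a symmetric matrix supported on the indices $j,k\ge i$. By (6), $\operatorname{Var}(\eta^\top B\eta)\le4s^2\gamma_i\|B\|^2$. Hence
$$
\langle T[w],B\rangle^2=s^{-4}\operatorname{Cov}(w^\top\eta,\eta^\top B\eta)^2\le\frac4s\,(w^\top Jw)\,\gamma_i\|B\|^2 .
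$$
Taking $i=1$ proves the second claim. Taking $w=e_i$ gives $\sum_{j,k\ge i}T_{ijk}^2\le4\gamma_i^2/s$. By symmetry, $\|T\|^2\le3\sum_i\sum_{j,k\ge i}T_{ijk}^2$, which proves the third claim. ∎

Ordering the indices of the third moment in this way is a device from the literature on stochastic localisation; see Guan (2024).

**Lemma 2.** *Let $\rho$ be a smooth positive probability density with finite second moment, and suppose that $-\nabla^2\log\rho\preceq\kappa I_r$. If $g$ is a smooth vector field with bounded first and second derivatives, then*
$$
\big(\mathbb E_\rho\|\nabla g\|^2\big)^2\le\mathbb E_\rho\|g\|^2\,\big(\mathbb E_\rho\|\nabla^2g\|^2+\kappa\,\mathbb E_\rho\|\nabla g\|^2\big).
$$

*Proof.* Let $\mathcal A=\Delta+\nabla\log\rho\cdot\nabla$ act on each coordinate. For compactly supported $g$, integration by parts gives $\mathbb E_\rho\|\nabla g\|^2=-\mathbb E_\rho\, g^\top\mathcal Ag$ and Bochner's identity
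$$
\mathbb E_\rho\|\mathcal Ag\|^2=\mathbb E_\rho\|\nabla^2g\|^2-\sum_i\mathbb E_\rho\,\nabla g_i^\top(\nabla^2\log\rho)\nabla g_i .
$$
The Cauchy–Schwarz inequality yields the claim. For general $g$, multiply by a smooth cut-off $\chi(\cdot/R)$ and let $R\to\infty$. ∎

**Proposition 1.** *For every log-concave prior and $0<t\le1$, we have $v\le\mathbb E\|J\|^2\le\min(r,13v/t)$.*

*Proof.* Only the bound $13v/t$ remains to be proved. Put $H=\mathbb E\|J\|^2$. Apply Lemma 2 to $g=f-\mathbb Ef$ under $\mathcal N(\mu,I_r)$. With Lemma 1, this gives $H^2\le v(12/t+1)H$. ∎

Aggregation with leading constant one requires more. Two candidates may be very close to each other while both have large Jacobians, and Lemma 1 does not capture the resulting cancellation. The next result does.

**Proposition 2.** *Let $f_1,f_2$ correspond to two log-concave priors and the same $t\in(0,1]$. Put $A=\mathbb E\|f_1-f_2\|^2$. Then, for every $r$ and $\mu$,*
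$$
\mathbb E\|J_1-J_2\|^2\le\frac Ct\,A\log\Big(e+\frac{v_1}A\Big),
$$
*where the right-hand side is zero if $A=0$.*

A one-dimensional relative of this inequality, which compares the scores of two Gaussian mixtures with their Hellinger distance, appears in Jiang and Zhang (2009).

## 5. Tuning by unbiased risk estimation

### 5.1. Oracle inequality

We now study the rule suggested by DGP, in which the temperature may also be tuned. Fix $t\in(0,1]$ and $\delta\in(0,1)$. We consider two kinds of families, each with its own complexity $x$.

**(a)** There are $M$ EWAs with log-concave priors and temperatures in $[t\sigma^2/n,\sigma^2/n]$. We set $x=\log(4M/\delta)$.

**(b)** The priors are $\pi_0\propto\exp(-\sum_{k=1}^d\lambda_k\mathrm{Pen}_k/\tau)$. The functions $\mathrm{Pen}_k:\mathbb R^p\to[0,\infty)$ are convex, vanish at zero and have a coercive sum. The parameter $(\lambda,\tau)$ ranges over a compact subset of $[\lambda_-,\lambda_+]^d\times[t\sigma^2/n,\sigma^2/n]$, where $\lambda_->0$. We set
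$$
x=d\log\Gamma,\qquad\Gamma=\frac e{t\delta}\Big(p+\frac{\|X\beta^\star\|^2}{\sigma^2}+\log\frac{\lambda_+}{\lambda_-}\Big).
$$

**Theorem 3.** *In either case, let $\hat\beta^{\rm SURE}$ minimise (1) over the family. For every $X$, $\beta^\star$ and $\varepsilon\in(0,1]$, with probability at least $1-\delta$,*
$$
\ell_n(\hat\beta^{\rm SURE},\beta^\star)\le(1+\varepsilon)\min_{\hat\beta}\ell_n(\hat\beta,\beta^\star)+\frac{C\sigma^2}n\,\Delta_\varepsilon(x),
$$
*where the minimum is over the family and*
$$
\Delta_\varepsilon(x)=\min\Big\{\frac x{\varepsilon t},\ \Big(\frac{rx^2}\varepsilon\Big)^{1/3}+\frac x\varepsilon\Big\}.
$$

At the Bayesian temperature and for fixed $\varepsilon$, tuning $d$ penalty levels thus costs $\sigma^2d/n$, up to a logarithm. The second expression in $\Delta_\varepsilon$ covers the low temperatures used by DGP, because $t$ enters it only through $x$.

### 5.2. The matrix case

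Trace regression, $y_i=\operatorname{Tr}(X_i^\top B^\star)+\xi_i$ with $B^\star\in\mathbb R^{m_1\times m_2}$, is a linear model with $p=m_1m_2$. Let $\mathrm{Pen}$ be the nuclear norm $\|\cdot\|_1$, and set
$$
\lambda_0=2\sigma v_{\mathcal X}\Big\{\frac2n\log\frac{m_1+m_2}\delta\Big\}^{1/2},
$$
where $v_{\mathcal X}^2$ is the larger of the operator norms of $\frac1n\sum_iX_iX_i^\top$ and $\frac1n\sum_iX_i^\top X_i$. Theorem 3 of DGP states that, with probability at least $1-\delta$, the EWA with parameters $(\lambda_0,\tau)$ has loss at most $\mathcal B+2p\tau$. Here
$$
\mathcal B=\inf_{\bar B,S}\Big\{\ell_n(\bar B,B^\star)+4\lambda_0\|\mathcal P_{\bar B,S^c}(\bar B)\|_1+\frac{9\lambda_0^2|S|}{4\kappa_{\bar B,S,3}}\Big\},
$$
with the projector and the compatibility factor of their Section 5.1. Combining this with Theorem 3 for $d=1$ and $t=1/p$ gives the following.

**Corollary 1.** *Suppose that $\lambda_0\in[\lambda_-,\lambda_+]$, and minimise SURE over $[\lambda_-,\lambda_+]\times[\sigma^2/(np),\sigma^2/n]$. With probability at least $1-2\delta$,*
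$$
\ell_n(\hat B^{\rm SURE},B^\star)\le(1+\varepsilon)\mathcal B+\frac{C\sigma^2}n\Big\{\Big(\frac{m_1m_2\log^2\Gamma}\varepsilon\Big)^{1/3}+\frac{\log\Gamma}\varepsilon\Big\}.
$$

Up to logarithms, the cost of tuning is at most of order $\sigma^2(m_1+m_2)^{2/3}/n$. This is below the usual rate $\sigma^2(m_1+m_2)/n$ for a matrix of rank one.

### 5.3. Low temperatures

The dependence on the temperature in the preceding results cannot be removed.

**Theorem 4.** *Let $\beta^\star=0$.*

*(i) For every design and every $t>0$ with $\min(r,1/t)\ge C$, there are two log-concave priors with the following property at temperature $t\sigma^2/n$. One of the two EWAs has zero loss, but with probability at least $c$, both $\hat\beta^{\rm SURE}$ and $\hat\beta^Q$ have loss at least*
$$
\frac{c\,\sigma^2}n\min\big(r^{1/3},t^{-1/2}\big).
$$

*(ii) Let $p=n\ge C$ and $X=\sqrt n\,I_n$. There is a separable penalty satisfying the assumptions in (b) such that, with probability at least $0.9$, the penalised least-squares estimator with $\lambda\in[1/10,n]$ chosen by SURE has loss at least $\sigma^2/2$. For the same penalty and range of $\lambda$, the SURE-tuned EWA with $\tau=\sigma^2/n$ has loss at most $C\sigma^2(\log n)/n$, with probability at least $0.9$.*

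Part (i) shows that the power $r^{1/3}$ in Theorem 3 is exact. Part (ii) gives an instance of the advantage anticipated by DGP. Its penalty is constructed for the purpose, and we make no such claim about the $\ell_1$-norm.

## 6. Conclusions

Posterior means with log-concave priors can be aggregated on the sample from which they were computed, under any design. The optimal price exceeds the price for Gaussian priors by the factor $\log(e+r/\log M)$. A positive temperature also gives SURE tuning a guarantee that holds uniformly over convex penalties and fails for penalised least squares.

Our results require Gaussian noise of known variance. Theorem 1 requires a common temperature, and we have proved its optimality only at $t=1$. At $t=1/p$ it is uninformative, and Theorem 3 should be used instead. For the two procedures studied here, the best dimension-free dependence on $t$ lies between $t^{-1/2}$ and $t^{-1}$. We have not determined the exact exponent.

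## 7. Proofs

### 7.1. Proof of Proposition 2

If $A=0$, then $f_1=f_2$ everywhere and there is nothing to prove. Assume that $A>0$. We keep both priors fixed and let $s=t-u$, with $u\in[0,t/2]$. Write $h=f_1-f_2$ and $G=J_1-J_2$, viewed as functions of $(s,z)$.

The idea is that a large ratio $\mathbb E\|G\|^2/\mathbb E\|h\|^2$ at $u=0$ would persist. It would then force $h$ to grow faster than is possible.

**Step 1: evolution equations.** Both $m_i$ and $m_if_i$ solve the heat equation $\partial_s=\frac12\Delta$. Therefore
$$
\partial_sf_i=\tfrac12\Delta f_i+J_i(f_i-z)/s .
$$
Put $b=\nabla\log m_1=(f_1-z)/s$ and $\mathcal L=-\partial_s+\frac12\Delta+b\cdot\nabla$. Then $\mathcal Lf_1=0$ and $\mathcal Lh=-J_2h/s$. Differentiating in $z$ and using $\nabla b=(J_1-I_r)/s$, we obtain
$$
\mathcal LJ_1=\frac{J_1(I_r-J_1)}s,\qquad \mathcal LG=\frac{G(I_r-J_1)-J_2G-T_2[h]}s.\tag{7}
$$

Let $Z$ solve $dZ_u=b(t-u,Z_u)\,du+dB_u$, where $B$ is a Brownian motion and $Z_0\sim\mathcal N(\mu,I_r)$. The drift is uniformly Lipschitz, so $Z_u$ has moments of all orders. Evaluating all functions at $(t-u,Z_u)$, define
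$$
A_0(u)=\mathbb E\|h\|^2,\quad A_1(u)=\mathbb E\|G\|^2,\quad A_2(u)=\mathbb E\|\nabla G\|^2,\quad H(u)=\mathbb E\|J_1\|^2 .
$$
We apply Itô's formula, using $\mathcal L\|g\|^2=2\langle g,\mathcal Lg\rangle+\|\nabla g\|^2$. By Lemma 1, $h$ has linear growth and the $J_i$ and $T_i$ are bounded, so the stochastic integrals are martingales. Since $s\ge t/2$, we get
$$
A_1-\frac4tA_0\le A_0'\le A_1,\qquad H'\le\frac{28}tH.\tag{8}
$$
Both $\langle G,G(I_r-J_1)\rangle$ and $\langle G,J_2G\rangle$ lie in $[0,\|G\|^2]$, and $\|T_2[h]\|\le2\|h\|/\sqrt s$. Thus (7) also gives
$$
|A_1'-A_2|\le\frac{2A_1}s+\frac{4\sqrt{A_0A_1}}{s^{3/2}}\le\frac8tA_1+\frac8{t^2}A_0.\tag{9}
$$

**Step 2: the law of $Z_u$.** The process $Z$ is the Doob transform of Brownian motion by the space-time harmonic function $m_1(t-u,\cdot)$. If $\rho_0$ is the density of $\mathcal N(\mu,I_r)$, the density of $Z_u$ is therefore
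$$
\rho_u(z)=m_1(t-u,z)\,\mathbb E\,q(z+\sqrt u\,\zeta),\qquad q=\rho_0/m_1(t,\cdot).
$$
The expectation is finite and smooth in $z$, because $q(z)\le\exp\{\|z\|^2/(2t)+O(1+\|z\|)\}$ and $u\le t/2$.

By Prékopa's theorem, $m_1(t,\cdot)$ is log-concave. Hence $z\mapsto e^{\|z\|^2/2}q(z+a)$ is log-convex for every $a$, and so is any mixture of these functions. Also, $-\nabla^2\log m_1=(I_r-J_1)/s\preceq I_r/s$. Consequently,
$$
-\nabla^2\log\rho_u\preceq(1+1/s)I_r\preceq(3/t)I_r .
$$
Lemma 2, applied to $h$, now gives
$$
A_1^2\le A_0\,(A_2+3A_1/t).\tag{10}
$$

**Step 3: the frequency is almost monotone.** By (8), $A_0$ stays positive. Set $N=A_1/A_0$. Combining (8), (9) and (10), we find
$$
N'=\frac{A_1'}{A_0}-N\frac{A_0'}{A_0}\ge\Big(N^2-\frac{11}tN-\frac8{t^2}\Big)-N^2\ge-\frac{11}t\Big(N+\frac1t\Big).
$$
The quadratic terms have cancelled. It follows that $N(u)+1/t\ge e^{-11/2}N(0)$ on $[0,t/2]$. Integrating the inequality $(\log A_0)'\ge N-4/t$, and writing $\nu=tN(0)$, we obtain
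$$
\nu\le2e^{11/2}\Big(\frac52+\log\frac{A_0(t/2)}A\Big).\tag{11}
$$

**Step 4: an upper bound on the growth.** Lemma 1 and the inequality $\|J_2\|^2\le2\|J_1\|^2+2\|G\|^2$ give $A_2\le(48/t)(3H+2A_1)$. In view of (8) and (9), the function $\Phi=A_0+tA_1+tH$ satisfies $\Phi'\le C\Phi/t$. By Grönwall's lemma and Proposition 1,
$$
A_0(t/2)\le C\Phi(0)\le CA\,(1+\nu+13v_1/A).
$$
Substituting this in (11) yields
$$
\nu\le C+C\log(1+\nu)+C\log(1+v_1/A).
$$
Since $C\log(1+\nu)\le\nu/2+C'$, we conclude that $\nu\le C\log(e+v_1/A)$. This is the claim. ∎

### 7.2. Deviations of the risk estimate

The first part of the next lemma uses the finite-dimensional form of the Gaussian change of variables of Ramer (1974).

**Lemma 3.** *Let $g:\mathbb R^r\to\mathbb R^r$ be smooth, with a symmetric Jacobian $G$ satisfying $\|G\|_{\rm op}\le1$. Let $x\ge1$.*

*(i) For each $a\in(0,1/2]$, with probability at least $1-e^{-x}$,*
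$$
D(g)\le a\big(\|g\|^2/2+\|G\|^2\big)+x/a .
$$
*The same statement holds for $-D(g)$.*

*(ii) Suppose also that $z\mapsto\|G(z)\|$ is $4/\sqrt t$-Lipschitz, and that $\mathbb E\|G\|^2\le K(\mathbb E\|g\|^2+x)$ for some $K\ge1/t\ge1$. For each $\varepsilon\in(0,1]$, with probability at least $1-4e^{-x}$,*
$$
2|D(g)|\le\varepsilon\|g\|^2+CKx/\varepsilon .
$$

*Proof.* (i) The map $\zeta\mapsto\zeta-ag(\mu+\zeta)$ is a diffeomorphism, being a contractive perturbation of the identity. Changing variables in the Gaussian integral gives
$$
1=\mathbb E\big[e^{a\zeta^\top g-a^2\|g\|^2/2}\det(I_r-aG)\big]\ge\mathbb E\,e^{aD(g)-a^2\|g\|^2/2-a^2\|G\|^2},
$$
where we used $\log(1-w)\ge-w-w^2$ for $|w|\le1/2$. Markov's inequality proves the first bound. The second follows on replacing $g$ by $-g$.

(ii) The function $\|g\|$ is 1-Lipschitz, so its variance is at most one. By Gaussian concentration, with probability at least $1-2e^{-x}$,
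$$
\|G\|\le(\mathbb E\|G\|^2)^{1/2}+4\sqrt{2x/t},\qquad(\mathbb E\|g\|^2)^{1/2}\le\|g\|+1+\sqrt{2x}.
$$
On this event, $\|G\|^2\le C_1K(\|g\|^2+x)$ for an absolute constant $C_1\ge1$. Apply (i), for both signs, with $a=\varepsilon/(3C_1K)$. ∎

### 7.3. Proof of Theorem 1

The deterministic step is the usual one for $Q$-aggregation (Bellec, 2018). Put $f_w=\sum_jw_jf_j$, $D_j=D(f_j-\mu)$ and $V(w)=\sum_jw_j\|f_j-f_w\|^2$. For every vector $a$,
$$
\sum_jw_j\|f_j-a\|^2=\|f_w-a\|^2+V(w).\tag{12}
$$
By (2) and (12), the rescaled criterion (3) equals, up to an additive constant,
$$
Q(w)=\|f_w-\mu\|^2+\tfrac12V(w)-2\sum_jw_jD_j .
$$
On the simplex, $Q(w)$ is the sum of $\frac12\|f_w\|^2$ and an affine function. Optimality of $\hat w$ therefore gives $Q(e_k)\ge Q(\hat w)+\frac12\|f_k-f_{\hat w}\|^2$. Using (12) with $a=f_k$, we get
$$
\|f_{\hat w}-\mu\|^2\le L_k+\max_j\Big\{2D(f_j-f_k)-\frac12\|f_j-f_k\|^2\Big\}.\tag{13}
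$$

Fix $j$ and $k$, and let $g=f_j-f_k$. By Lemma 1, its Jacobian $G$ is symmetric, $\|G\|_{\rm op}\le1$, and $\|G\|$ is $4/\sqrt t$-Lipschitz. The function $\psi(a)=a\log(e+v_k/a)$ is increasing, while $\psi(a)/a$ is non-increasing. Hence $\psi(a)\le(a+x)\log(e+v_k/x)$ for all $a>0$.

Proposition 2, with $f_k$ in the role of $f_1$, now shows that Lemma 3(ii) applies with $K=(C/t)\log(e+v_k/x)$. Take $\varepsilon=1/2$ and a union bound over the pairs $(j,k)$. With probability at least $1-4M^2e^{-x}$, the maximum in (13) is at most $C\psi(x)/t$ for every $k$. This proves (4).

For (5), fix $k$ and put $x=\log(4M^2)+u$. Then $\psi(x)\le x\log(e+r/\log M)$, and the bound fails with probability at most $e^{-u}$. It remains to integrate over $u>0$. ∎

### 7.4. Proof of Theorem 2

Let $k=\lfloor\log_2M\rfloor$ and $b=\lfloor r/k\rfloor\ge1$. Define $\omega\ge1$ and $a$ by
$$
a=\frac{e^{-\omega^2}}{16\omega^2}=\frac1{50\sqrt b}.
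$$
A solution exists because $16e<50$. Since $e^{2\omega^2}\ge\omega^2e^{\omega^2}\ge3\sqrt b$, we have $\omega^2\ge\frac14\log(9b)\ge\frac14\log(e+r/k)$.

Let $\phi_s$ denote the density of $\mathcal N(0,s)$. Consider the probability densities
$$
\pi_\pm(\theta)=\phi_1(\theta)\Big(1\pm\frac{\sin(2\omega\theta)}{16\omega^2}\Big),\qquad\theta\in\mathbb R .
$$
The logarithm of the second factor has second derivative at most $4/15$, so both densities are log-concave. Under the prior $\phi_1$, the law of $\theta$ given $z$ is $\mathcal N(z/2,1/2)$. The marginal densities and the posterior means for $\pi_\pm$ are thus
$$
m_\pm(z)=\phi_2(z)(1\pm a\sin\omega z),\qquad f_\pm(z)=\frac z2\pm\frac{a\omega\cos\omega z}{1\pm a\sin\omega z}.
$$
In particular, $|f_+(z)-f_-(z)|\ge2a\omega|\cos\omega z|$.

On $\mathbb R^b$, write $P_\pm=m_\pm^{\otimes b}$ and $P_0=\phi_2^{\otimes b}$, and let $f_\pm$ act coordinatewise. We have $\chi^2(P_\pm\,|\,P_0)\le e^{ba^2}-1$, so $\mathrm{TV}(P_\pm,P_0)\le1/8$. Also, $\int\cos^2(\omega z)\phi_2(z)\,dz\ge1/2$. Since $\min(P_+,P_-)\ge P_0-(P_0-P_+)_+-(P_0-P_-)_+$, it follows that
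$$
\int\|f_+-f_-\|^2\min(P_+,P_-)\ge4a^2\omega^2b\Big(\frac12-\frac14\Big)=\frac{\omega^2}{2500}.\tag{14}
$$

We conclude by Assouad's argument. Form $k$ disjoint blocks of $b$ coordinates in $\mathbb R^r$. For $\epsilon\in\{+,-\}^k$, let $\pi_\epsilon$ be the product prior that uses $\pi_{\epsilon_l}$ in block $l$ and $\phi_1$ on any remaining coordinates. Repeat a prior if $2^k<M$. As $t=1$, the corresponding fit $f_\epsilon$ is the Bayes estimator for $\pi_\epsilon$.

Put $g=X\tilde\beta/\sigma$, and let $\mathbb E_\epsilon$ denote expectation when $\mu\sim\pi_\epsilon$. The supremum in the theorem, multiplied by $n/\sigma^2$, is at least
$$
2^{-k}\sum_\epsilon\mathbb E_\epsilon\big[\|g-\mu\|^2-\|f_\epsilon-\mu\|^2\big]=2^{-k}\sum_\epsilon\mathbb E_\epsilon\|g-f_\epsilon\|^2 .
$$
Consider block $l$. Condition on the signs of the other blocks and on all observations outside block $l$, including $y-Py$. The contribution of this block is
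$$
\frac12\int\|g_l-f_+\|^2P_++\frac12\int\|g_l-f_-\|^2P_-\ge\frac14\int\|f_+-f_-\|^2\min(P_+,P_-).
$$
By (14), the total is at least $k\omega^2/10^4$. Since $k$ is of order $\log M$, the theorem follows. ∎

### 7.5. Proof of Theorem 3

It suffices to show that, with probability at least $1-\delta$, every member of the family satisfies
$$
2|D(f-\mu)|\le\frac\varepsilon3L+C\Delta_\varepsilon(x).\tag{15}
$$
Indeed, (2) then gives $(1-\varepsilon/3)L^{\rm SURE}\le(1+\varepsilon/3)\min L+2C\Delta_\varepsilon(x)$, which implies the theorem. We abbreviate $D=D(f-\mu)$.

**Case (a).** Fix a member of the family. By Lemma 1 and Proposition 1, Lemma 3(ii) applies to $g=f-\mu$ with $K=13/t$. This gives (15) with remainder $Cx/(\varepsilon t)$, outside an event of probability $4e^{-x}$.

For the other remainder, apply Lemma 3(i) to $-D$ with $a=1/2$. Since $\|J\|^2\le\operatorname{Tr}J$, we get
$$
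\operatorname{Tr}J=\zeta^\top(f-\mu)-D\le\|\zeta\|\sqrt L+\tfrac14L+\tfrac12\operatorname{Tr}J+2x .
$$
Moreover, $\|\zeta\|\le\sqrt r+\sqrt{2x}$ with probability at least $1-e^{-x}$. On these two events, $\|J\|^2\le2\sqrt{rL}+C(L+x)$. Two further applications of Lemma 3(i) give
$$
2|D|\le Ca(L+x)+4a\sqrt{rL}+\frac{2x}a\le\Big(Ca+\frac\varepsilon6\Big)L+\frac{24a^2r}\varepsilon+\frac{Cx}a .
$$
The choice $a=\min\{c\varepsilon,(\varepsilon x/r)^{1/3}\}$ yields the second remainder, again outside an event of probability $4e^{-x}$. We use whichever remainder is smaller and take a union bound over the family.

**Case (b).** We reduce to case (a) by discretisation. Write $s=n\tau/\sigma^2\in[t,1]$. The pseudo-posterior is proportional to $e^{-W}$, where
$$
W(\beta)=\frac{\|z-X\beta/\sigma\|^2}{2s}+\sum_k\frac{\lambda_k}\tau\mathrm{Pen}_k(\beta)\ge0 .
$$
Convexity gives $e^{-W(\beta)/2}\le e^{W(0)/2}e^{-W(\beta/2)}$. Integrating, we obtain $\int e^{W/2}d\hat\pi_n\le2^pe^{W(0)/2}$. By Markov's inequality, it follows that
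$$
\Big(\int W^2d\hat\pi_n\Big)^{1/2}\le C\big(p+\|z\|^2/t\big)=:\Lambda .
$$

Move $(\log\lambda_1,\dots,\log\lambda_d,\log\tau)$ along a segment, at unit speed in the sup-norm. All summands of $W$ are nonnegative, so $|\dot W|\le2W$. With covariances taken under $\hat\pi_n$,
$$
\dot f=-\operatorname{Cov}(\theta,\dot W),\qquad\operatorname{Tr}\dot J=-\frac1s\operatorname{Cov}(\|\theta-f\|^2,\dot W)-\frac{\dot s}s\operatorname{Tr}J .
$$
By (6), $\operatorname{Cov}(\theta)\preceq sI_r$ and $\operatorname{Var}\|\theta-f\|^2\le4s^2r$. Therefore $\|\dot f\|\le2\Lambda$ and $|\operatorname{Tr}\dot J|\le4\sqrt r\Lambda+r$.

The event $\|\zeta\|^2\le2r/\delta$ has probability at least $1-\delta/2$. On it, both $\sqrt L$ and $D$ are $C\Gamma^2$-Lipschitz in the logarithmic parameters. These parameters lie in a box with sides of length at most $\Gamma$. Hence there is a deterministic net, of cardinality at most $(C\Gamma^3)^{d+1}$, such that on this event every parameter has a net point with $|D-D'|\le1$ and $L'\le2L+2$.

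Apply (15) in case (a) to this net, with $\varepsilon/2$ and $\delta/2$ in place of $\varepsilon$ and $\delta$. Its complexity is at most $Cd\log\Gamma$, so (15) follows for the whole family. ∎

### 7.6. Proof of Theorem 4

**Part (i).** Let $k=\min(r,\lfloor t^{-3/2}\rfloor)$ and $a=k^{-1/3}$, so that $t\le a^2$. The first prior on $\theta$ is the Dirac mass at zero, whose EWA has zero loss. The second is uniform on $[-a,a]^k\times\{0\}^{r-k}$.

Let $\varphi(z)$ be the mean of $\mathcal N(z,t)$ conditioned on $[-a,a]$. Then
$$
\frac n{\sigma^2}(\hat R_2-\hat R_1)=\sum_{j\le k}g(z_j),\qquad g(z)=\varphi(z)^2-2z\varphi(z)+2\varphi'(z).
$$
By Stein's identity, $\mathbb Eg=\mathbb E\varphi^2\in[0,a^2]$. We also have $|\varphi|\le a$, $0\le\varphi'\le1$ and $\mathbb E\varphi'\le a$. Hence $\mathbb E|g|^3\le Ca$.

If $|z|\le a/2$, the conditioned normal density is bounded by $C/\sqrt t$. Its variance is then at least $ct$, so $\varphi'(z)\ge c$. Consequently, $\operatorname{Var}g\ge ca$ for large $k$.

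Since $ka^3=1$, the mean of $\sum_jg(z_j)$ is at most a constant times its standard deviation. The Berry–Esseen error is at most $C(ka)^{-1/2}=Ck^{-1/3}$. Thus $\hat R_2<\hat R_1$ with probability at least an absolute constant, provided that $k$ is large enough.

For $z\ge1$, the conditioned density has logarithmic derivative at least $(1-a)/t$. Comparison with an exponential law gives $\varphi(z)\ge a-t/(1-a)\ge a/2$, and the case $z\le-1$ is symmetric. With probability tending to one as $k\to\infty$, at least $k/4$ of the first $k$ coordinates satisfy $|z_j|\ge1$. On this event, $L_2\ge k^{1/3}/16$.

When $\hat R_2<\hat R_1$, SURE selects the second estimator. Moreover, as a function of the weight $w$ on that estimator, criterion (3) equals
$$
\hat R_1+w(\hat R_2-\hat R_1)-\frac{\sigma^2}{2n}w(1-w)L_2 .
$$
Its minimiser satisfies $w\ge1/2$, so the rescaled loss of $\hat\beta^Q$ is at least $L_2/4$. This proves (i).

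**Part (ii).** For a mesh $0<h\le1/n$, let $\varrho$ be the piecewise linear interpolant of $\theta^2/2$ on $h\mathbb Z$. Set
$$
\mathrm{Pen}(\beta)=\frac{\sigma^2}n\sum_j\varrho\big(\sqrt n\,\beta_j/\sigma\big).
$$
The rescaled penalised estimator $f_\lambda$ minimises $\frac12\|z-\theta\|^2+\lambda\sum_j\varrho(\theta_j)$. Its rescaled SURE is
$$
\|z-f_\lambda\|^2-n+2\,\mathrm{Card}\{j:f_{\lambda,j}\notin h\mathbb Z\}.
$$
This is lower semicontinuous in $\lambda$, so a minimiser $\hat\lambda$ exists.

Put $a=1/(1+\lambda)$. Every subgradient of $\varrho$ at $\theta$ is within $h/2$ of $\theta$, and at a grid point the subdifferential is the whole interval $[\theta-h/2,\theta+h/2]$. The optimality conditions therefore give
$$
|f_{\lambda,j}-az_j|\le h/2,\tag{16}
$$
and they show that $f_{\lambda,j}\in h\mathbb Z$ whenever $\operatorname{dist}(az_j/h,\mathbb Z)\le(1-a)/2$.

For each $z$, the set
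$$
\mathcal Q(z)=\{q\in\mathbb R:\operatorname{dist}(qz_j,\mathbb Z)<1/20\text{ for all }j\}
$$
has bounded gaps. To see this, cover the orbit $\{qz\bmod1\}$ by finitely many open sup-norm balls of radius $1/20$, centred at points $q_iz$. For every $q$, some $q-q_i$ then lies in $\mathcal Q(z)$.

We may therefore fix $h$ so small that $\mathcal Q(z)$ meets $[0.8/h,0.9/h]$ with probability at least $0.95$. For large $n$, we also have $0.95\sqrt n\le\|z\|\le1.05\sqrt n$ with probability at least $0.95$.

On these two events, there is a $\lambda\in[1/9,1/4]$ for which all coordinates of $f_\lambda$ lie in $h\mathbb Z$. Comparing SURE at $\hat\lambda$ and at this $\lambda$, and using (16), we obtain
$$
\|z-f_{\hat\lambda}\|\le\|z-f_\lambda\|\le0.2\|z\|+h\sqrt n/2 .
$$
Hence $\|f_{\hat\lambda}\|\ge0.76\sqrt n-1/(2\sqrt n)\ge\sqrt{n/2}$, which is the first claim.

At a positive temperature, integration by parts gives $\int\{\theta_j-z_j+\lambda\varrho'(\theta_j)\}\,d\hat\pi_n=0$. Thus (16) also holds for the EWA. With $\lambda=n$, its rescaled loss is at most one on the event $\|z\|\le1.05\sqrt n$. Theorem 3 in case (b), with $d=t=\varepsilon=1$ and $\delta=0.05$, gives the second claim. ∎
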